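\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\im}{im}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\title{Data-driven Synchronization with Noiseless Data:\\ A Proof by Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a network of identical, unknown, discrete-time LTI systems. Suppose that its interconnection matrix has the all-ones vector as an eigenvector for a simple eigenvalue, and that the other eigenvalues are real and positive. Li and Camlibel characterized when noiseless input-state data from one system yield a gain that synchronizes the network for every model consistent with the data. We give a simpler, self-contained proof of their theorem under the same assumptions. Necessity follows from one observation: if a state, paired with its feedback input, lies outside the span of the data, then it is a closed-loop fixed point of some consistent model. This takes the place of the earlier arguments based on nilpotent matrices or unbounded traces. A small example illustrates the construction.
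\end{abstract}

\section{Introduction}

Synchronization of identical linear systems is a classical problem of network control. When a model is available, the problem reduces to the stability of one small matrix for each relevant eigenvalue of the interconnection matrix (see \cite{fax2004,you2011}). When only measurements are available, a single gain has to work for all the models that could have produced them.

The data informativity framework of \cite{vanwaarde2020} makes this requirement precise. It was applied to heterogeneous leader-follower networks in \cite{jiao2021}. For homogeneous networks and noiseless data, \citet[Thm.~6]{li2025} obtained necessary and sufficient conditions in terms of right inverses of the state data matrix, together with a formula for the gain.

The substance of that theorem is its necessity part, where one must show that the graph of each stabilizing feedback lies in the span of the data. The proof in \citet[Lem.~7]{li2025} follows \citet[Lem.~15]{vanwaarde2020}. It scales a perturbation of the model to infinity and concludes that a certain matrix is nilpotent. It then forms a second perturbation for which this matrix is symmetric, hence zero, and finally converts an inclusion of kernels into an inclusion of images. The nilpotency argument is used again in \citet[Lem.~1]{lin2026}. The shortest alternative known to us appears in the proof of a related rank condition by \citet[Thm.~1]{peregudin2026}. There, a vector annihilating the data generates a family of rank-one perturbations, and the closed-loop trace is unbounded along this family unless the vector also annihilates the graph of the feedback. In the present setting, that argument would remove the nilpotency steps. It would still need the unbounded family, a bound on the trace of a stable matrix, and the passage from kernels to images.

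In this paper, we prove the theorem of \cite{li2025}, under its original assumptions, without any of these steps. The data do not constrain a model outside their span. So if the graph of the feedback leaves that span, we can define one consistent model whose closed loop has a nonzero fixed point. The only fact needed is that a linear map may be prescribed freely on a basis.

Giving a consistent model a prescribed eigenvalue is not a new idea. It is done with left eigenvectors of the open-loop system in the data-driven Hautus test of \citet[Thm.~8]{vanwaarde2020}, and similarly in \citet[Sec.~V]{peregudin2026}. Our contribution is to prescribe a right eigenvector of the closed-loop system, which gives the required inclusion at once. The theorem itself is due to \cite{li2025}, and the other steps of our proof are standard. We include them so that no result of that paper is assumed.

Section~\ref{sec:model} describes the network and proves the model-based fact that we use. Section~\ref{sec:data} states and proves the theorem. Section~\ref{sec:example} contains an example, and Section~\ref{sec:conclusion} gives closing comments.

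\subsection*{Notation}
All matrices are real. We write $\one_p$ for the all-ones vector in $\R^p$, $\otimes$ for the Kronecker product, $\im M$ for the column space of $M$, and $\sigma(M)$ for the set of eigenvalues of a square matrix $M$. We call $M$ \emph{Schur} if each of its eigenvalues has modulus less than one. A matrix $G$ is a \emph{right inverse} of $M$ if $MG=I$.

\section{Synchronization for network systems}
\label{sec:model}

Let $p\geq 2$ identical systems, with states $x_i\in\R^n$ and inputs $u_i\in\R^m$, be coupled according to
\[
x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad u_i(k)=K\sum_{j=1}^p c_{ij}x_j(k).
\]
Here $K\in\R^{m\times n}$ is the gain and $C=(c_{ij})\in\R^{p\times p}$ is the \emph{interconnection matrix}. Stacking the states in a vector $\mathbf{x}$ gives
\begin{equation}
\label{eq:network}
\mathbf{x}(k+1)=(I_p\otimes A+C\otimes BK)\,\mathbf{x}(k).
\end{equation}

\begin{defn}
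We call the network \eqref{eq:network} \emph{synchronized} if, from every initial state, all differences $x_i(k)-x_j(k)$ tend to zero as $k\to\infty$.
\end{defn}

As in \cite{li2025}, the following assumption is in force from now on.

\begin{assum}
\label{ass:C}
We have $C\one_p=\mu\one_p$, where $\mu$ is an algebraically simple eigenvalue. The remaining eigenvalues of $C$ are real and positive.
\end{assum}

We write $\sigma(C)\setminus\{\mu\}=\{\lambda_1,\dots,\lambda_\ell\}$. The matrix $C$ need not be symmetric or diagonalizable. The next proposition is the half of \citet[Prop.~3]{li2025} that we need, and its proof is the usual triangularization (cf.\ \cite{fax2004}).

\begin{prop}
\label{prop:model}
If $A+\lambda_iBK$ is Schur for $i=1,\dots,\ell$, then the network \eqref{eq:network} is synchronized.
\end{prop}

\begin{proof}
Since $C$ has real eigenvalues and $C\one_p=\mu\one_p$, there is a real invertible $V$ with first column $\one_p$ such that $V^{-1}CV$ is upper triangular. Its diagonal is $\mu,\nu_2,\dots,\nu_p$, and each $\nu_r$ is one of the $\lambda_i$ because $\mu$ is simple. The vector $\mathbf{z}=(V^{-1}\otimes I_n)\mathbf{x}$, with blocks $z_1,\dots,z_p\in\R^n$, satisfies
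\[
\mathbf{z}(k+1)=(I_p\otimes A+V^{-1}CV\otimes BK)\,\mathbf{z}(k).
\]
Hence $(z_2,\dots,z_p)$ evolves on its own, under a block triangular matrix with the Schur diagonal blocks $A+\nu_rBK$, and so tends to zero. As $V_{i1}=V_{j1}=1$, we obtain $x_i-x_j=\sum_{r=2}^p(V_{ir}-V_{jr})z_r\to0$.
\end{proof}

\section{Data-driven synchronization}
\label{sec:data}

Now let the model be unknown. Our information consists of the inputs $u(0),\dots,u(T-1)$ and the states $x(0),\dots,x(T)$ of one trajectory of
\[
x(k+1)=A_{\mathrm{true}}x(k)+B_{\mathrm{true}}u(k).
\]
We denote these data by $\mathcal{D}$ and arrange them as
\begin{align*}
U_-&=\begin{bmatrix}u(0)&\cdots&u(T-1)\end{bmatrix},\\
X_-&=\begin{bmatrix}x(0)&\cdots&x(T-1)\end{bmatrix},\\
X_+&=\begin{bmatrix}x(1)&\cdots&x(T)\end{bmatrix}.
\end{align*}
The \emph{consistent} models are the elements of
\[
\Sigma_{\mathcal{D}}=\{(A,B): X_+=AX_-+BU_-\},
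\]
and $(A_{\mathrm{true}},B_{\mathrm{true}})$ is one of them.

\begin{defn}[\citealp{li2025}]
We call $\mathcal{D}$ \emph{informative for synchronizability} with respect to $C$ if a single gain $K$ makes $A+\lambda_iBK$ Schur for every $i=1,\dots,\ell$ and every $(A,B)\in\Sigma_{\mathcal{D}}$.
\end{defn}

\begin{thm}[{\citealp[Thm.~6]{li2025}}]
\label{thm:main}
Under Assumption~\ref{ass:C}, the data $\mathcal{D}$ are informative for synchronizability with respect to $C$ if and only if
\begin{enumerate}
\item[(a)] $X_-$ has full row rank, and
\item[(b)] $X_-$ has right inverses $G_1,\dots,G_\ell$ such that every $X_+G_i$ is Schur and
\begin{equation}
\label{eq:compatible}
U_-(\lambda_iG_j-\lambda_jG_i)=0\qquad\text{for all } i,j=1,\dots,\ell.
\end{equation}
\end{enumerate}
For any such right inverses, the gain $K=U_-G_1/\lambda_1$ synchronizes the network \eqref{eq:network} for every $(A,B)\in\Sigma_{\mathcal{D}}$.
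\end{thm}

The new argument is the proof of the following lemma.

\begin{lem}
\label{lem:fixed}
Let $F\in\R^{m\times n}$, and suppose that $1\notin\sigma(A+BF)$ for all $(A,B)\in\Sigma_{\mathcal{D}}$. Then some matrix $G$ satisfies $X_-G=I$ and $U_-G=F$.
\end{lem}

\begin{proof}
Suppose that, for some $v\in\R^n$,
\[
w:=\begin{bmatrix}v\\Fv\end{bmatrix}\notin\mathcal{S}:=\im\begin{bmatrix}X_-\\U_-\end{bmatrix}.
\]
Then $v\neq0$, and a basis of $\mathcal{S}$ together with $w$ is linearly independent. So there is a linear map $\begin{bmatrix}A&B\end{bmatrix}:\R^{n+m}\to\R^n$ that agrees with $\begin{bmatrix}A_{\mathrm{true}}&B_{\mathrm{true}}\end{bmatrix}$ on $\mathcal{S}$ and sends $w$ to $v$. The first property gives $(A,B)\in\Sigma_{\mathcal{D}}$ and the second gives $(A+BF)v=v$, a contradiction. Thus $w\in\mathcal{S}$ for every $v$. Letting $v$ run through the unit vectors yields the columns of $G$.
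\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both directions use the closed-loop identity of \cite{depersis2020} and \cite{vanwaarde2020}: if $X_-G_i=I$ and $U_-G_i=\lambda_iK$, then
\begin{equation}
\label{eq:closedloop}
X_+G_i=(AX_-+BU_-)G_i=A+\lambda_iBK\qquad\text{for all }(A,B)\in\Sigma_{\mathcal{D}}.
\end{equation}

For the ``if'' part, put $K=U_-G_1/\lambda_1$. Taking $j=1$ in \eqref{eq:compatible} gives $U_-G_i=\lambda_iK$. By \eqref{eq:closedloop}, $A+\lambda_iBK$ equals the Schur matrix $X_+G_i$ for every consistent model. So the data are informative, and Proposition~\ref{prop:model} gives the last assertion of the theorem.

For the ``only if'' part, let $K$ be a gain as in the definition of informativity. A Schur matrix does not have the eigenvalue $1$, so Lemma~\ref{lem:fixed} with $F=\lambda_iK$ provides $G_i$ with $X_-G_i=I$ and $U_-G_i=\lambda_iK$. The first equation gives (a), and the second gives \eqref{eq:compatible}. By \eqref{eq:closedloop}, $X_+G_i=A_{\mathrm{true}}+\lambda_iB_{\mathrm{true}}K$ is Schur.
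\end{proof}

\begin{rem}
\label{rem:equilibrium}
The model built in the lemma shows how synchronization fails. Suppose that $F=\lambda_iK$ and $w\notin\mathcal{S}$, and let $q$ be a real eigenvector of $C$ for $\lambda_i$. For that model,
\[
(I_p\otimes A+C\otimes BK)(q\otimes v)=q\otimes(A+\lambda_iBK)v=q\otimes v.
\]
Since $\lambda_i\neq\mu$, the entries of $q$ are not all equal. The network therefore has an equilibrium in which the systems disagree.
\end{rem}

\section{Illustrative example}
\label{sec:example}

Take $n=1$, $m=2$, $A_{\mathrm{true}}=1$ and $B_{\mathrm{true}}=\begin{bmatrix}1&1\end{bmatrix}$. Let $C$ be the Laplacian matrix of the path on three vertices, so that $\mu=0$, $\lambda_1=1$ and $\lambda_2=3$. A two-step experiment gives
\[
X_-=\begin{bmatrix}1&1\end{bmatrix},\qquad
U_-=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad
X_+=\begin{bmatrix}1&2\end{bmatrix}.
\]
The consistent models are $A=1$, $B=\begin{bmatrix}1&b\end{bmatrix}$ with $b\in\R$. The right inverses $G_i=\begin{bmatrix}1+\lambda_i/2&-\lambda_i/2\end{bmatrix}^\top$ satisfy \eqref{eq:compatible}, and $X_+G_i=1-\lambda_i/2=\pm1/2$. By Theorem~\ref{thm:main}, the gain $K=\begin{bmatrix}-1/2&0\end{bmatrix}^\top$ synchronizes the network for every $b$.

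The gain $K'=\begin{bmatrix}-1/4&-1/4\end{bmatrix}^\top$ produces the same closed loop on the true system, but the data cannot certify it. For $F=\lambda_1K'$ and $v=1$, the vector $w=\begin{bmatrix}1&-1/4&-1/4\end{bmatrix}^\top$ lies outside $\mathcal{S}$, whose elements have third entry zero. Sending $w$ to $v$ means $1-1/4-b/4=1$, that is, $b=-1$. For this consistent model $BK'=0$, so each system remains at its initial state.

\section{Conclusion}
\label{sec:conclusion}

We have given a simpler proof of the characterization of informativity for synchronizability in \cite{li2025}, for noiseless input-state data and under Assumption~\ref{ass:C}. Its necessity part comes down to extending a linear map by one vector. The argument uses stability only to exclude the eigenvalue $1$.

The construction relies on the model being unconstrained outside the span of the data. It would be of interest to know how much of it survives when prior knowledge restricts the admissible models.

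\end{document}
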